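# A Short Convergence Proof for Live Gradient Compensation in Distributed Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Live Gradient Compensation (LGC) updates a model with the gradients of the fastest K of N workers and corrects for the stragglers one iteration later. Xu, Huang, Song and Tian proved that, for non-convex objectives and non-IID data, this delay adds only a term quadratic in the learning rate to the error bound of synchronous SGD. We give a shorter, self-contained proof with the same constants and the same range of learning rates. One weighted-sum estimate supplies both moment bounds that are needed. Summing over the whole run before estimating the effect of the delay then leaves a single scalar quadratic inequality, with no auxiliary parameter. This inequality also covers every learning rate below 2/L and gives the exact worst-case limiting error in the noiseless case.**

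***Index Terms*—Straggler, Distributed Learning, Error Feedback, Non-Convex Convergence**

## I. Introduction

Synchronous distributed training advances at the speed of its slowest worker. A server can save time by averaging only the first K gradients it receives, but this average is biased when workers hold different data. The LGC-SGD method of Xu et al. [1] measures the bias once the late gradients arrive and removes it in the next update.

The main result of [1], its Theorem 2, bounds the average squared gradient norm of LGC-SGD even when stragglers are persistent. Its proof has two parts. The first bounds the bias through the moments of two random sums, one over the fast workers and one over the stragglers. The second derives a descent estimate for a corrected sequence at every iteration, using Young's inequality with a parameter that is fixed afterwards.

In this paper, we shorten both parts and keep the corrected sequence. The bias is a weighted sum of independent vectors, so its variance can be read from its weights. The effect of the delay is estimated once, for the entire run. Our contributions are the following:

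- We prove Theorem 2 of [1] with its exact constants. The whole proof is in Appendices A and B, and the only result it cites is the quadratic upper bound for smooth functions.
- The same argument extends the learning rate from $\eta\le 1/(2L)$ to $\eta<2/L$, with a bound that is asymptotically attained without noise.
- We state two conventions that the proof in [1] uses implicitly, and show that the theorem is false if either is dropped.

## II. Related Work

The corrected sequence comes from perturbed iterate analysis [2]. It was applied to error feedback in [3] and to non-convex objectives in [4], [5], and the descent argument of [1] follows this pattern. In [6], [7], general convergence bounds are derived from an assumed bound on the compensation error. As stated, these do not give the constants of [1], and applying them to LGC still requires the bias estimate. We know of no proof written for this theorem other than the original.

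Our tools are standard. Solving a scalar inequality for the accumulated gradient norm is familiar from the analysis of adaptive step sizes, for example [8]. In [9], two-cycles on shifted quadratics are used to show non-convergence of compressed methods, and our tightness example is of the same kind.

## III. The LGC Framework

### A. System Model for Distributed Learning

Worker $i$ has expected local loss $F_i$, and the $N$ workers minimize

$$F(\mathbf x)=\frac1N\sum_{i=1}^N F_i(\mathbf x),\qquad \mathbf x\in\mathbb R^d. \tag{1}$$

The minimum value is $F^*$. At iteration $t$, worker $i$ computes a stochastic gradient $g_t^{(i)}$ at the shared model $\mathbf x_t$ from fresh samples.

### B. The LGC-SGD Update

Let $S_t$ be the set of the $K$ fastest workers, where $1\le K\le N$, and define

$$\bar g_t=\frac1N\sum_{i=1}^N g_t^{(i)},\qquad g'_t=\frac1K\sum_{i\in S_t}g_t^{(i)},\qquad e_t=\bar g_t-g'_t. \tag{2}$$

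The server learns $e_t$ one iteration late. Starting from a fixed $\mathbf x_0$ and $e_{-1}=0$, it sets

$$\mathbf x_{t+1}=\mathbf x_t-\eta\,(g'_t+e_{t-1}). \tag{3}$$

## IV. Theoretical Analysis of LGC

This section states the results. Their proofs are in the Appendix.

### A. Preliminaries

Let $\mathbb E_t$ denote expectation conditioned on all earlier iterations and on $S_t$.

**Assumption 1.** *The following conditions hold.*

1. ***Smoothness:*** *$\nabla F$ is $L$-Lipschitz, with $L>0$. By [10, Lemma 1.2.3], for all $\mathbf x,\mathbf y$,*
$$F(\mathbf y)\le F(\mathbf x)+\langle\nabla F(\mathbf x),\mathbf y-\mathbf x\rangle+\frac L2\|\mathbf y-\mathbf x\|^2. \tag{4}$$
2. ***Unbiased local gradients:*** *Under $\mathbb E_t$, the vectors $g_t^{(1)},\dots,g_t^{(N)}$ are independent, and $\mathbb E_t g_t^{(i)}=\nabla F_i(\mathbf x_t)$.*
3. ***Bounded variances:*** *$\mathbb E_t\|g_t^{(i)}-\nabla F_i(\mathbf x_t)\|^2\le\sigma^2$, and $\|\nabla F_i(\mathbf x)-\nabla F(\mathbf x)\|\le\beta$ for all $i$ and $\mathbf x$.*

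**Remark 1.** *This is Assumption 1 of [1], with the two conventions of its proof written out. First, late gradients are unbiased too. This includes a straggler that returns the average of $r\ge1$ of the $s$ blocks of a mini-batch of size $m$, since that average has variance at most $s\sigma^2/(rm)\le\sigma^2$. Second, the timing of the workers does not depend on the current samples. The sets $S_t$ may still be persistent, or chosen adversarially from the past. Section V shows that neither convention can be dropped.*

Throughout, we write

$$\delta=\frac{\min\{K,N-K\}}{K}\,\beta,\qquad \nu=\sqrt{\delta^2+\frac{N-K}{NK}\sigma^2}. \tag{5}$$

This $\delta$ is the same as in [1].

### B. Convergence Analysis

We begin with the two moment bounds.

**Lemma 1.** *Under Assumption 1, for every $t\ge0$,*

$$\mathbb E_t\|\bar g_t\|^2\le\|\nabla F(\mathbf x_t)\|^2+\frac{\sigma^2}{N},\qquad \mathbb E_t\|e_t\|^2\le\nu^2. \tag{6}$$

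*Proof.* See Appendix A. □

The second bound is Eq. (12) of [1], which we prove afresh. The main theorem follows.

**Theorem 1** (Theorem 2 of [1]). *Under Assumption 1, for $0<\eta\le1/(2L)$ and $T\ge1$, LGC-SGD satisfies*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\mathbf x_t)\|^2\le\frac{2(F(\mathbf x_0)-F^*)}{\eta T}+\frac{L\eta\sigma^2}{N}+2L^2\eta^2\Big(\delta^2+\frac{N-K}{NK}\sigma^2\Big). \tag{7}$$

*Proof.* See Appendix B. □

Denote the left side of (7) by $G^2$, with $G\ge0$. Denote the sum of the first two terms on the right by $R$, which is the usual bound for fully synchronous SGD. The proof shows that, for every $\eta>0$,

$$(2-L\eta)\,G^2\le R+2L\eta\nu\,G. \tag{8}$$

The stragglers enter only through the last term, and completing a square gives (7).

**Corollary 1.** *For $T\ge4NL^2$, substituting $\eta=\sqrt{N/T}$ in (7) gives*

$$G^2\le\frac{2(F(\mathbf x_0)-F^*)+L\sigma^2}{\sqrt{NT}}+\frac{2L^2\nu^2N}{T}.$$

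**Remark 2.** *The two proofs compare as follows.*

| Step | Proof in [1] | Present proof |
|---|---|---|
| Variance of $e_t$ | Two random sums, their second moments and a cross term, then recombination | Sum of squared weights, which also handles $\bar g_t$ |
| Mean of $e_t$ | Two Jensen bounds, carried through that expansion | One triangle inequality |
| Effect of the delay | Young's inequality with a parameter $\rho$ at each iteration | One Cauchy–Schwarz inequality for the run |
| Conclusion | Choose $\rho$, sum, divide by $\eta(3-2L\eta)T/4$, bound each term | Complete one scalar square |

*Both proofs use the corrected sequence and (4). Our final square plays the role of the choice $\rho=1/2$ in [1], and optimizing $\rho$ there after summation would also lead to (8). Summing first reaches (8) directly.*

### C. Selecting the Learning Rate

Since (8) holds for every $\eta$, solving it gives more than Theorem 1.

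**Proposition 1.** *Under Assumption 1, for $0<\eta<2/L$,*

$$G\le\sqrt{\frac{R}{2-L\eta}}+\frac{2L\eta\nu}{2-L\eta}. \tag{9}$$

*For $\sigma=0$ and any $N,K,L,\beta$, there is an instance on which the two sides have the same limit as $T\to\infty$.*

*Proof.* See Appendix C. □

## V. Examples

These examples concern the scope of Theorem 1 and are not used in its proof. In both, $d=L=1$.

*1) Rescaled Partial Work:* Algorithm 1 and Eq. (6) of [1] multiply a straggler's partial average by $r/s$. This breaks the identity $\mathbb E_t\bar g_t=\nabla F(\mathbf x_t)$ used in the proof of [1], and (7) can then fail.

Take $N=2$, $K=1$, $\sigma=0$, $F_1=(x-1)^2/2$ and $F_2=(x+1)^2/2$, so that $\delta=\beta=1$. Let worker 2 always be late and finish half of its blocks. Then $g'_t=x_t-1$ and $e_t=(3-x_t)/4$. For $t\ge1$, the variable $u_t=x_t-1/3$ satisfies

$$u_{t+1}=(1-\eta)u_t+\frac\eta4u_{t-1}.$$

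At $\eta=1/5$ the coefficients are positive with sum below one, so $u_t\to0$. Hence $G^2\to1/9$, while the right side of (7) tends to $2/25<1/9$.

*2) Sample-Dependent Stragglers:* Take $N=100$, $K=50$, $\eta=1/2$ and $F_i=x^2/2$. Let $g_t^{(i)}=x_t+\epsilon_t^{(i)}$ with independent uniform signs $\epsilon_t^{(i)}$, so that $\sigma=1$ and $\beta=0$. Let $S_t$ select the 50 smallest signs for even $t$ and the 50 largest for odd $t$.

If $\bar\epsilon$ is the average of all signs in an iteration, the largest 50 have average $\min\{1,1+2\bar\epsilon\}$. Its expectation $\mu$ is at least $1-2\,\mathbb E|\bar\epsilon|\ge0.8$. By symmetry, $\mathbb Ee_t=(-1)^t\mu$. Thus $\mathbb Ex_t$ obeys recursion (12) of Appendix C with $\mu$ in place of $\delta$, and $|\mathbb Ex_t|\to2\mu/3>1/2$. It follows that $\liminf G^2>1/4$, while the right side of (7) tends to $1/100$.

## VI. Conclusion

We proved the convergence theorem for LGC-SGD from one weighted-sum estimate and one scalar quadratic inequality. The proof keeps the original constants and allows persistent stragglers. It also gives a bound for all learning rates below $2/L$ that is asymptotically exact in the noiseless worst case.

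## Appendix

### A. Proof of Lemma 1

If $v=\sum_i w_ig_t^{(i)}$ with weights determined by $S_t$, independence gives

$$\mathbb E_t\|v\|^2\le\|\mathbb E_tv\|^2+\sigma^2\sum_iw_i^2. \tag{10}$$

Taking $w_i=1/N$ proves the first bound. For $v=e_t$, the weights are $w_i=\frac1N-\frac1K\mathbf 1\{i\in S_t\}$, so $\sum_iw_i^2=\frac1N-\frac2N+\frac1K=\frac{N-K}{NK}$. The vectors $d_i=\nabla F_i(\mathbf x_t)-\nabla F(\mathbf x_t)$ sum to zero, hence

$$\mathbb E_te_t=-\frac1K\sum_{i\in S_t}d_i=\frac1K\sum_{i\notin S_t}d_i. \tag{11}$$

The shorter sum has $\min\{K,N-K\}$ terms, each of norm at most $\beta$. Therefore $\|\mathbb E_te_t\|\le\delta$, and (10) gives the second bound. □

### B. Proof of Theorem 1

Write $\overline{\mathbb E}Z_t=\frac1T\sum_{t=0}^{T-1}\mathbb EZ_t$, so that $G^2=\overline{\mathbb E}\|\nabla F(\mathbf x_t)\|^2$. All second moments are finite by induction on $t$, since $\nabla F$ grows at most linearly.

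Let $\mathbf y_t=\mathbf x_t-\eta e_{t-1}$. By (2) and (3), $\mathbf y_0=\mathbf x_0$ and $\mathbf y_{t+1}=\mathbf y_t-\eta\bar g_t$. Summing (4) along this sequence gives

$$F^*\le F(\mathbf y_T)\le F(\mathbf x_0)-\eta\sum_{t<T}\langle\nabla F(\mathbf y_t),\bar g_t\rangle+\frac{L\eta^2}{2}\sum_{t<T}\|\bar g_t\|^2.$$

The point $\mathbf y_t$ is determined before iteration $t$, and $\mathbb E_t\bar g_t=\nabla F(\mathbf x_t)$. Take expectations, apply the first bound in (6), and multiply by $2/(\eta T)$:

$$2\,\overline{\mathbb E}\langle\nabla F(\mathbf y_t),\nabla F(\mathbf x_t)\rangle\le R+L\eta G^2.$$

By smoothness, $\|\nabla F(\mathbf y_t)-\nabla F(\mathbf x_t)\|\le L\eta\|e_{t-1}\|$. The Cauchy–Schwarz inequality and the second bound in (6) therefore give

$$\overline{\mathbb E}\langle\nabla F(\mathbf y_t),\nabla F(\mathbf x_t)\rangle\ge G^2-L\eta\big(\overline{\mathbb E}\|e_{t-1}\|^2\big)^{1/2}G\ge G^2-L\eta\nu G.$$

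The last two displays prove (8). When $L\eta\le1/2$, it follows that

$$R\ge\tfrac32G^2-2L\eta\nu G=G^2-2L^2\eta^2\nu^2+\tfrac12(G-2L\eta\nu)^2.$$

Dropping the last square gives (7). □

### C. Proof of Proposition 1

Inequality (8) reads $G(G-p)\le q$, where $p=2L\eta\nu/(2-L\eta)$ and $q=R/(2-L\eta)$. This forces $G\le p+\sqrt q$, which is (9).

For tightness, take exact gradients of $F_i(x)=Lx^2/2+c_ix$ on $\mathbb R$. Set $c_i=\beta$ for $\lfloor N/2\rfloor$ workers, $c_i=-\beta$ for another $\lfloor N/2\rfloor$, and $c_i=0$ for any remaining worker. Then $F(x)=Lx^2/2$ and $d_i=c_i$.

The smaller of $S_t$ and its complement fits inside either of the first two groups. By (11), alternating between these groups produces $e_t=(-1)^t\delta$. For $t\ge1$, update (3) becomes

$$x_{t+1}=(1-L\eta)x_t+2\eta\delta(-1)^t. \tag{12}$$

One solution is $(-1)^{t+1}2\eta\delta/(2-L\eta)$, and every solution approaches it because $|1-L\eta|<1$. Hence $G\to2L\eta\delta/(2-L\eta)$. Since $\sigma=0$, we have $\nu=\delta$ and $R\to0$, so the right side of (9) has the same limit. □
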